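# A Root Law for the Overfitting of Heterogeneous Autoregressive Models with Folded Lags

Claude

*Autonomous unpublished manuscript*

**Abstract:** Low-rank heterogeneous autoregressive (HAR) models learn their cascade by arranging $P$ lags of $N$ series in a tensor, and recent work folds the lag axis into a short and a calendar direction. For large $N$ the fold hardly changes the number of parameters, so parameter counts cannot say what it achieves. This paper determines its effect on least squares. We consider stable Gaussian models with bounded ranks, a fixed number $k$ of temporal directions of length at most $N$, and sample size $T\ge\max(P,CN)$. For equal lengths, the in-sample prediction error has order $\min\{1,(N/T)(NP/T)^{1/k}\}$ once $(NP/T)^{1/k}$ exceeds a multiple of $\log T$. A closed formula covers unequal lengths. The upper bound holds for every true model in the class. The lower bound needs temporal ranks above a small constant, and either spare ranks or a weak signal. The sample size needed for in-sample consistency is then $NP^{1/(k+1)}$ when $P$ is a power of $N$. The proof rests on a new and order-sharp Remez inequality for polynomials whose folded coefficients have low rank.

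*Key words and phrases:* Calendar effect, Heterogeneous autoregressive model, High-dimensional analysis, Non-asymptotic property, Remez inequality, Tensor technique.

## 1. Introduction

Realized volatilities are persistent, and forecasting them calls for long lags. The HAR model of Corsi (2009) accommodates these lags through daily, weekly and monthly averages. For a panel of $N$ assets, Cubadda et al. (2017) added a low-rank restriction across assets. The fixed averages have themselves been questioned (Audrino and Knaus, 2016), and it is natural to estimate the cascade as well. One way is to stack the $P$ coefficient matrices in a third-order tensor with low Tucker ranks, as in Wang et al. (2022).

Yuan et al. (in press) went one step further. They wrote $P=SQ$ and folded the lag axis into a short direction of length $Q$ and a calendar direction of length $S$. The resulting fourth-order model forecast better than its third-order counterpart in their study, and they stressed the importance of the fold. Their error bound, however, is the number of parameters divided by $T$. For bounded ranks and $P\le N$, this is of order $N/T$ with or without the fold. What the fold achieves is therefore left unexplained.

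This paper shows that the fold governs a source of overfitting that the parameter count misses. Portfolio weights can be chosen so that the portfolio has no sample energy at about $N$ frequencies. A lag filter can be exponentially large at those frequencies at no cost, and it can then be small at all the others. This is the mechanism that makes band-limited series predictable (Rosenblatt, 1957). The resulting spurious fit is determined by how sharply the admissible filters can concentrate, and folding limits that concentration.

We allow any factorization $P=Q_1\cdots Q_k$ and introduce the index

$$
B=\max_{\emptyset\ne I\subseteq\{1,\dots,k\}}\Big(\frac NT\prod_{i\in I}Q_i\Big)^{1/|I|}. \tag{1.1}
$$

It equals $(NP/T)^{1/k}$ when the $Q_i$ are equal. The paper makes three contributions.

- We prove a Remez inequality for folded filters and show that it is sharp in order (Theorem 1 and Proposition 1).
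- We prove that the in-sample error of least squares has order $\min(1,NB/T)$, and that its restricted eigenvalue is $\exp\{-\Theta(B)\}$ (Theorem 3). These statements concern stable Gaussian models with fixed $k$ and ranks, $Q_i\le N$, $T\ge\max(P,CN)$ and $B\ge C\log T$. The lower bounds use Assumption 2 below. In particular, the bound of Yuan et al. cannot hold uniformly in the lag order, and we supply the correct order.
- We derive consequences for the design of a cascade. When $T$ lies between two powers of $N$ above the first, repeated folding with a large constant base brings the in-sample error within a factor $\log^2T$ of $N/T$ (Corollary 2). Trimming the fitted transfer function turns the upper bounds into out-of-sample guarantees (Corollary 3).

Earlier analyses avoid this regime in different ways. The least squares asymptotics of Wang et al. (2022) keep $N$ and $P$ fixed. Building on Basu and Michailidis (2015), Yuan et al. (2026) use dependence measures of the companion form and minimize over a bounded domain. Yüksel et al. (2025) obtain nearly parametric rates for long lags, with the search confined to a bounded set of operators. Our object is the estimator restricted by ranks alone.

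Remez inequalities on the circle depend on the degree (Erdélyi, 1992; Tikhonov and Yuditskii, 2020) or on the number of nonzero terms (Nazarov, 1994). The degree bound suffices for $k=1$, which serves here only as a baseline. For $k\ge2$, neither bound detects the fold. Our argument uses an uncertainty principle in the spirit of Donoho and Stark (1989), with an interpolating polynomial borrowed from super-resolution theory (Li and Liao, 2021). Repeated folding of an index is known in numerical analysis as quantization (Khoromskij, 2011).

Section 2 describes the models, and Section 3 states the main results. Section 4 gives their implications, and Section 5 concludes. All proofs are in the Supplementary Material.

Throughout, tensors are calligraphic letters, and $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms. The unit circle is $\mathbb T$, with normalized arc length $m$. For a polynomial, $\|\cdot\|_2$ is the Euclidean norm of its coefficients and $\|\cdot\|_\infty$ is its maximum modulus on $\mathbb T$. The positive constants $c$ and $C$ may change from line to line.

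## 2. Multilinear low-rank HAR models with folded lags

### 2.1 The model

Suppose that $\mathbf y_{1-P},\dots,\mathbf y_T\in\mathbb R^N$ are observed from

$$
\mathbf y_n=\sum_{j=1}^P\mathbf A_j\mathbf y_{n-j}+\boldsymbol\varepsilon_n. \tag{2.1}
$$

Let $P=Q_1\cdots Q_k$ with $Q_i\ge2$, and put $P_i=Q_1\cdots Q_i$ and $P_0=1$. Every lag has a unique expansion

$$
j-1=\sum_{i=1}^kq_iP_{i-1},\qquad 0\le q_i<Q_i.
$$

The coefficient matrices thus form a tensor $\mathcal A\in\mathbb R^{N\times N\times Q_1\times\cdots\times Q_k}$. Let $\Theta(\mathbf r)$ be the set of such tensors with multilinear ranks at most $\mathbf r=(r_1,\dots,r_{k+2})$, and let $r=\max_ir_i$. We call $r_3,\dots,r_{k+2}$ the temporal ranks. The cases $k=1$ and $k=2$ are the third-order and fourth-order models of Yuan et al. For any tensor $\mathcal B$ of this shape, write $\mathcal B(z)=\sum_j\mathbf B_jz^j$.

**Assumption 1.** The tensor $\mathcal A$ belongs to $\Theta(\mathbf r)$, and $\max(N,P,r)\le T$. The innovations are i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. The matrix $\mathbf I-\mathcal A(z)$ is invertible for $|z|\le1$, and $\{\mathbf y_n\}$ is the stationary solution. The eigenvalues of $\boldsymbol\Sigma$, and the singular values of $\mathbf I-\mathcal A(z)$ for $z\in\mathbb T$, lie in $[\kappa^{-1},\kappa]$.

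The spectral density with respect to $m$ then lies between $\kappa^{-3}\mathbf I$ and $\kappa^3\mathbf I$.

**Remark 1.** Classical cascades survive every fold. Consider the indicator of $\{j\le h\}$. Its fibres along any one temporal direction lie in the span of the constant vector and two step vectors. A HAR model with $s$ arbitrary horizons therefore has temporal ranks at most $2s+1$, whatever the factorization of $P$. Different folds can thus be compared on the same true process.

### 2.2 Estimation and error measures

Let $\mathbf x_n=(\mathbf y_{n-1}^\top,\dots,\mathbf y_{n-P}^\top)^\top$ and $\mathbf X=(\mathbf x_1,\dots,\mathbf x_T)$. Write $\mathcal B\mathbf X$ for $(\mathbf B_1,\dots,\mathbf B_P)\mathbf X$. The least squares estimator $\widehat{\mathcal A}$ is any minimizer over $\Theta(\mathbf r)$ of

$$
L(\mathcal B)=\frac1T\sum_{n=1}^T\Big\|\mathbf y_n-\sum_{j=1}^P\mathbf B_j\mathbf y_{n-j}\Big\|_2^2 .
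$$

Put $\widehat\Delta=\widehat{\mathcal A}-\mathcal A\in\Theta(2\mathbf r)$ and $\Psi(\Delta)=\int\log\{1+\|\Delta(z)\|_{\rm F}^2\}\,dm$. We study three errors:

$$
R_{\rm fit}=L(\mathcal A)-L(\widehat{\mathcal A}),\qquad
R_{\rm in}=\frac1T\|\widehat\Delta\mathbf X\|_{\rm F}^2,\qquad
R_{\rm sp}=\Psi(\widehat\Delta).
$$

These are the spurious fit, the in-sample prediction error and the spectral error. The restricted eigenvalue is

$$
\lambda_{\rm RE}=\inf_{0\ne\Delta\in\Theta(2\mathbf r)}\frac{\|\Delta\mathbf X\|_{\rm F}^2}{T\|\Delta\|_{\rm F}^2}.
$$

The model complexity is $d=(2r)^{k+2}+2r(2N+Q_1+\cdots+Q_k)$.

## 3. High-dimensional theory

### 3.1 A Remez inequality for folded filters

The coefficients of a polynomial of degree less than $P$ form a $Q_1\times\cdots\times Q_k$ array. We call the largest multilinear rank of this array the *fold rank* of the polynomial.

**Theorem 1.** *Let $\alpha\neq0$ have degree less than $P$ and fold rank at most $r$. Let $K_1,\dots,K_k$ be integers with $1\le K_i\le\max\{1,Q_i/(4r)\}$. Then*

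$$
m\{z:|\alpha(z)|\ge e^{-D}\|\alpha\|_2\}\ge\frac{K_1\cdots K_k}{2P},
$$

*where $D=Cr\sum_{i=1}^k\{K_i\log(2r)+\log(rP)\}$ and $C$ is an absolute constant.*

To read the theorem, define

$$
V(b)=\prod_{i=1}^k\min(1,b/Q_i).
$$

Fix $k$ and $r$, and let $b\ge C\log P$. Then $|\alpha|\ge e^{-b}\|\alpha\|_2$ on a set of measure at least $cV(b)$. For $b\le\min_iQ_i$ this is $cb^k/P$, whereas the degree alone guarantees only $cb/P$.

The next result goes in the opposite direction. Let $r_0=1$ for $k=1$, $r_0=3$ for $k=2$, and $r_0=9$ for $k\ge3$.

**Proposition 1.** *Let $b\ge\log(2P)$ and $\ell=\lceil(k+4)b\rceil$. There is a set $\Omega\subseteq\mathbb T$, invariant under conjugation, with at most $PV(200\ell)$ points in each fibre of $z\mapsto z^P$. There are also real polynomials $\omega$ and $\phi$ of degree less than $P$ with the following properties.*

*(a) The fold rank of $\omega$ is one, $\omega(1)=1$, and $|\omega|\le3^{-\ell}$ outside $\Omega$.*

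*(b) We have $\phi(0)=1$, the fold rank of $\{1-\phi(z)\}/z$ is at most $r_0$, and $|\phi|\le\exp\{-bV(b)\}$ outside $\Omega$.*

Since $m(\Omega)\le V(200\ell)$ and $\|\omega\|_2\ge P^{-1/2}$, part (a) shows that the order $V(b)$ cannot be improved. Part (b) gives an admissible forecast-error filter that contracts every frequency outside $\Omega$.

### 3.2 Error bounds and their sharpness

We first give a bound that is explicit in the depth and the ranks.

**Theorem 2.** *Suppose that Assumption 1 holds. There are constants $C_0$ and $C$, depending only on $\kappa$, with the following property. Let the integers $1\le K_i\le\max\{1,Q_i/(8r)\}$ satisfy $K_1\cdots K_k\ge C_0dP/T$, and put*

$$
D=r\sum_{i=1}^k\{K_i\log(2r)+\log T\}.
$$

*With probability at least $1-C/T$, a least squares estimator exists, and every such estimator satisfies*

$$
R_{\rm fit}+R_{\rm in}+R_{\rm sp}\le\frac{CdD}{T},\qquad \|\widehat\Delta\|_{\rm F}\le e^{CD}.
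$$

*On the same event, $\lambda_{\rm RE}\ge e^{-CD}$.*

Let $B$ be the index (1.1), and set $\rho=\min(1,NB/T)$. The lower bounds require that the model have room for a spurious component.

**Assumption 2.** All temporal ranks $r_3,\dots,r_{k+2}$ are at least $r_0$, and one of the following holds.

(i) The multilinear ranks of $\mathcal A$ are at most $(r_1-1,r_2-1,r_3-r_0,\dots,r_{k+2}-r_0)$.

(ii) $\|\mathcal A\|_{\rm F}^2\le c_0\rho$, where $c_0>0$ is a small constant depending on $k$ and $\kappa$.

Case (ii) permits exactly specified ranks. When $\rho=1$, it also permits a signal of constant size.

**Theorem 3.** *Suppose that Assumption 1 holds, $\max_iQ_i\le N$ and $T\ge CN$. All constants below depend only on $k$, $r$ and $\kappa$.*

*(a) With probability at least $1-C/T$,*

$$
R_{\rm fit}+R_{\rm in}+R_{\rm sp}\le\frac{CN(B+\log T)}T .
$$

*(b) Suppose also that Assumption 2 holds and $B\ge C\log T$. With probability at least $1-C/N$,*

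$$
R_{\rm fit}\asymp R_{\rm in}\asymp\min\Big(1,\frac{NB}T\Big),\qquad \log\frac1{\lambda_{\rm RE}}\asymp B.
$$

*(c) Suppose further that $B\le T/N$. On the same event,*

$$
R_{\rm sp}\asymp\frac{NB}T,\qquad \log\|\widehat{\mathcal A}-\mathcal A\|_{\rm F}\asymp B.
$$

In the setting of (c), least squares behaves as though it had $NB$ parameters, although the model has only $O(N)$. The same index gives the logarithm of the coefficient error.

## 4. Implications for cascade design

For the calendar model with $P=SQ$, formula (1.1) becomes

$$
B=\max\Big\{\sqrt{\frac{NSQ}{T}},\ \frac{N\max(S,Q)}{T}\Big\}.
$$

The first term dominates exactly when $\min(S,Q)\ge\sqrt{NP/T}$. Such a fold replaces the factor $NP/T$ by its square root. A less balanced fold divides that factor by $\min(S,Q)$. Table 1 summarizes the case of equal lengths.

**Table 1:** Orders for equal lengths under the conditions of Theorem 3(c).

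| Lag structure | $R_{\rm in}$ | $\log\lVert\widehat\Delta\rVert_{\rm F}$ | $T$ at which $R_{\rm in}\asymp1$ |
|---|---|---|---|
| Unfolded | $N^2P/T^2$ | $NP/T$ | $NP^{1/2}$ |
| Short and calendar | $N^{3/2}P^{1/2}/T^{3/2}$ | $(NP/T)^{1/2}$ | $NP^{1/3}$ |
| $k$ directions | $(N/T)(NP/T)^{1/k}$ | $(NP/T)^{1/k}$ | $NP^{1/(k+1)}$ |

**Corollary 1.** *Fix $k$, $\mathbf r$, $\kappa$ and $\epsilon>0$. Let $Q_i=P^{1/k}$, $N^\epsilon\le P\le N$, $T\ge CN$ and $N\to\infty$. Under Assumptions 1 and 2(i), $R_{\rm in}\to0$ in probability if and only if $T/(NP^{1/(k+1)})\to\infty$.*

**Remark 2.** Theorem 1 of Yuan et al. (in press) bounds both $R_{\rm in}$ and $\|\widehat\Delta\|_{\rm F}^2$ by a multiple of the parameter count over $T$. This cannot hold with a constant free of $S$ and $Q$.

Take $S=Q=N^{1/2}$, $T=N^{7/4}$ and $\boldsymbol\Sigma=\mathbf I$. Take any $\mathcal A$ of ranks exactly $(3,3,3,3)$, scaled so that Assumption 2(ii) holds and $\max_{z\in\mathbb T}\|\mathcal A(z)\|_{\rm op}\le1/2$. Their bound is of order $N^{-3/4}$. Theorem 3 gives $R_{\rm in}\asymp N^{-5/8}$ and $\|\widehat\Delta\|_{\rm F}\ge\exp(cN^{1/8})$. There is no conflict when the lag order is fixed.

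Letting the depth grow removes the polynomial loss in the three errors.

**Corollary 2.** *Fix $r$, $\kappa$, $\epsilon\in(0,1)$ and an integer $Q\ge(16r)^{2/\epsilon^2}$. Let $Q_1=\cdots=Q_k=Q$ with $k$ arbitrary, and let $N^{1+\epsilon}\le T\le N^{1/\epsilon}$. Under Assumption 1 and for large $N$, with probability at least $1-C/T$,*

$$
R_{\rm fit}+R_{\rm in}+R_{\rm sp}\le\frac{CN\log^2T}{T}.
$$

The large coefficient error in Theorem 3(c) is confined to a small set of frequencies, which can be discarded. Define

$$
\widetilde{\mathbf A}_j=\int\widehat{\mathcal A}(z)\,\mathbf 1\{\|\widehat{\mathcal A}(z)\|_{\rm op}\le2(1+\kappa)\}\,z^{-j}\,dm(z),\qquad 1\le j\le P.
$$

**Corollary 3.** *Under Assumption 1, $\|\widetilde{\mathcal A}-\mathcal A\|_{\rm F}^2\le18r(1+\kappa)^2R_{\rm sp}$.*

On an independent realization, the excess mean squared forecast error of $\widetilde{\mathcal A}$ is at most $\kappa^3\|\widetilde{\mathcal A}-\mathcal A\|_{\rm F}^2$. Every upper bound on $R_{\rm sp}$ above is therefore also an out-of-sample guarantee for the trimmed estimator.

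## 5. Conclusion and discussion

Folding the lag axis changes the behavior of least squares even when it leaves the order of the parameter count unchanged. Under the conditions of Theorem 3(c), $k$ directions of equal length reduce the excess degrees of freedom from a factor $NP/T$ to its $k$th root. The benefit does not require a seasonal pattern in the data, because it comes from restricting how sharply a fitted filter can concentrate.

Three limitations remain. First, the results concern the global minimizer. They are not minimax lower bounds, and they do not describe an iterative algorithm that stops early. Second, the innovations are Gaussian and the constants are not optimized, so we make no numerical claim about a particular data set. Third, the lower bounds need Assumption 2. With exact ranks and a strong signal, the upper bounds still apply, but we do not determine when the untrimmed coefficients are consistent.

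## Supplementary Material

### S1. Proof of Theorem 1

Distances on $\mathbb T$ are measured in normalized arc length. For $\zeta\in\mathbb T$, let $F_\zeta=\{z:z^Q=\zeta\}$. For polynomials $g$ and $f$ of degree less than $Q$, the inner product of their coefficient vectors satisfies

$$
\langle g,f\rangle=\frac1Q\sum_{z\in F_\zeta}g(z)\overline{f(z)}\qquad\text{for every }\zeta. \tag{S.1}
$$

**Lemma 1.** *Let $\mathcal W$ be a space of complex polynomials of degree less than $Q$, with dimension at most $r$. Let $K$ be an integer with $1\le K\le\max\{1,Q/(4r)\}$, and let $0<\sigma\le1$. Put*

$$
H=\big[\sigma^{-1}\{11(r+1)\}^K\big]^{r+1},\qquad \eta=\{2(r+1)QH\}^{-1}.
$$

*There is a set $Z$ with $m(Z)\le2r\sigma$ such that, for every $\zeta\notin Z$ and every $g\in\mathcal W$, at least $K$ points of $F_\zeta$ satisfy $|g(z)|\ge\eta\|g\|_2$.*

*Proof.* By (S.1), every fibre contains a point at which $|g|\ge\|g\|_2$. This settles $K=1$. Otherwise $K_*:=(r+1)K\le Q/2$.

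Call $\zeta$ bad if the conclusion fails at $\zeta$ for some $g$ of unit norm. We show that there are no $r+1$ bad points at mutual distances at least $\sigma$. The bad set is then covered by $r$ arcs of length $2\sigma$.

Suppose that $\zeta_0,\dots,\zeta_r$ are such points, with unit polynomials $g_0,\dots,g_r$. These polynomials are linearly dependent. After relabeling, $\sum_i\lambda_ig_i=0$ with $|\lambda_i|\le\lambda_0=1$. Choose $z_0\in F_{\zeta_0}$ with $|g_0(z_0)|\ge1$. Let $Y_i$ be the set of points of $F_{\zeta_i}\setminus\{z_0\}$ at which $|g_i|\ge\eta$. Each $Y_i$ has fewer than $K$ elements.

We construct a polynomial that equals one at $z_0$ and vanishes on every $Y_i$. Let $\nu_0=\lfloor(Q-1)/K_*\rfloor$, so that $\nu_0\ge Q/(2K_*)\ge1$. For $y\in\bigcup_iY_i$ at distance $t$ from $z_0$, put

$$
\nu=\min\{\nu_0,\lfloor1/(2t)\rfloor\},\qquad f_y(z)=\frac{z^\nu-y^\nu}{z_0^\nu-y^\nu}.
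$$

Since $\nu t\le1/2$, the denominator has modulus $2\sin(\pi\nu t)\ge4\nu t$. Hence

$$
\|f_y\|_\infty\le\frac1{2\nu t}\le\max\Big\{2,\frac{K_*}{Qt}\Big\}.
$$

The point of $Y_i$ nearest to $z_0$ has $t\ge\sigma/Q$. Points of a fibre are spaced $1/Q$ apart, so for $s\ge2$ the $s$th nearest point has $t\ge(s-1)/(2Q)\ge s/(4Q)$. It follows that

$$
\prod_{y\in Y_i}\|f_y\|_\infty\le\sigma^{-1}\frac{(4K_*)^K}{K!}\le\sigma^{-1}\{11(r+1)\}^K.
$$

The product $f$ of all the $f_y$ has degree at most $K_*\nu_0<Q$, and $\|f\|_\infty\le H$.

Now expand $0=\sum_i\lambda_i\langle g_i,f\rangle$, applying (S.1) on $F_{\zeta_i}$ to the $i$th term. The point $z_0$ contributes at least $1/Q$ in modulus. The sets $Y_i$ contribute nothing. All remaining points together contribute at most $(r+1)\eta H=1/(2Q)$. This is a contradiction. $\square$

*Proof of Theorem 1.* Take $\sigma=1/(4rkP)$. Let $\eta_i$ be the value of $\eta$ in Lemma 1 for $(Q,K)=(Q_i,K_i)$. Since $k\le P$,

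$$
\log(\sqrt r/\eta_i)\le Cr\{K_i\log(2r)+\log(rP)\}.
$$

We prove by downward induction on $i$ the following claim. Every nonzero polynomial $\alpha$ with fold rank at most $r$ for the lengths $(Q_i,\dots,Q_k)$ satisfies

$$
|\alpha|\ge\|\alpha\|_2\prod_{j\ge i}\frac{\eta_j}{\sqrt r}
$$

on a set of measure at least

$$
\mu_i=\prod_{j\ge i}\frac{K_j}{Q_j}-\frac{k+1-i}{2kP}.
$$

For $i=k+1$, the polynomial is constant and the claim is trivial.

For the inductive step, write

$$
\alpha(z)=\sum_{s}g_s(z)\beta_s(z^{Q_i}),
$$

where the $g_s$ are an orthonormal basis of the span $\mathcal W$ of the fibres in direction $i$. There are at most $r$ terms. Each $\beta_s$ is a contraction of the coefficient array, so its fold rank for the remaining lengths is at most $r$. One of them, say $\beta_1$, has norm at least $\|\alpha\|_2/\sqrt r$.

For $z\in F_\zeta$, we have $\alpha(z)=g(z)$ with $g=\sum_s\beta_s(\zeta)g_s\in\mathcal W$ and $\|g\|_2\ge|\beta_1(\zeta)|$. Apply the induction hypothesis to $\beta_1$ and remove the set $Z$ of Lemma 1. A set of $\zeta$ of measure at least $\mu_{i+1}-1/(2kP)$ remains. Over each such $\zeta$, at least $K_i$ of the $Q_i$ points of the fibre satisfy the required bound. These points have total measure at least

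$$
\frac{K_i}{Q_i}\Big(\mu_{i+1}-\frac1{2kP}\Big)\ge\mu_i.
$$

Finally, $\mu_1\ge K_1\cdots K_k/(2P)$. $\square$

### S2. Proof of Proposition 1

Write $z=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, and let $\tau=3^{-\ell}$.

*Step 1: Windows.* We use the standard sharpening of the Fejér kernel by a majority polynomial. For an integer $p\ge1$, let

$$
u_p=\Big\{\frac{\sin(p\theta/2)}{p\sin(\theta/2)}\Big\}^2,\qquad
w_p=\sum_{s=\ell}^{2\ell}\binom{2\ell}{s}u_p^s(1-u_p)^{2\ell-s}.
$$

Then $w_p$ is an even trigonometric polynomial of degree at most $2\ell p$. It takes values in $[0,1]$ and equals one at $\theta=0$.

We have $1-p^2\theta^2/12\le u_p\le\pi^2/(p\theta)^2$. Binomial tail bounds give $w_p\le(4u_p)^\ell$ and $1-w_p\le\{4(1-u_p)\}^\ell$. Therefore

$$
w_p\ge1-\tau\ \text{ for }|\theta|\le1/p,\qquad w_p\le\tau\ \text{ for }|\theta|\ge11/p. \tag{S.2}
$$

Call direction $i$ active if $Q_i\ge25\ell$. For an active direction, set $p_i=\lfloor Q_i/(25\ell)\rfloor$ and $I_i=\{|\theta|<11/p_i\}$. For an inactive direction, set $I_i=\mathbb T$. In either case, $I_i$ contains at most $\min(Q_i,200\ell)$ of any $Q_i$ equally spaced points.

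Define

$$
\Omega_{k+1}=\mathbb T,\qquad \Omega_i=I_i\cap\{z:z^{Q_i}\in\Omega_{i+1}\},\qquad \Omega=\Omega_1.
$$

Counting one direction at a time shows that each fibre of $z\mapsto z^P$ meets $\Omega$ in at most $\prod_i\min(Q_i,200\ell)=PV(200\ell)$ points.

For an active direction, $\omega_i(z)=z^{2\ell p_i}w_{p_i}(z)$ is a polynomial of degree less than $Q_i$. The product of $\omega_i(z^{P_{i-1}})$ over the active directions proves (a).

*Step 2: A recursive filter.* Let $h_{k+1}=b$ and $h_i=h_{i+1}\min(1,b/Q_i)$. Then $1/P\le h_i\le b$ and $h_1=bV(b)$. We construct real polynomials $\phi_i$ of degree less than $Q_i\cdots Q_k$, with $\phi_i(0)=1$, such that

$$
\|\phi_i\|_\infty\le e^{(k+1-i)b},\qquad |\phi_i|\le e^{-h_i}\ \text{ outside }\Omega_i. \tag{S.3}
$$

Start with $\phi_{k+1}=1$, for which the second condition is vacuous. In an inactive direction, take $\phi_i(z)=\phi_{i+1}(z^{Q_i})$.

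In an active direction, abbreviate $p=p_i$ and $h=h_{i+1}$, and set

$$
W=1+(e^{2h}-1)w_{11p},\qquad G=\exp\int\log W\,dm.
$$

By the Fejér–Riesz theorem and Jensen's formula, there is a real polynomial $\psi$ of degree at most $22\ell p$ with $\psi(0)=1$ and $|\psi|^2=W/G$ on $\mathbb T$. Concavity of the logarithm gives $\log W\ge2hw_{11p}$. By (S.2), $\log G\ge h/(35p)$.

Define

$$
\phi_i(z)=\psi(z)\big[1+w_p(z)\{\phi_{i+1}(z^{Q_i})-1\}\big]. \tag{S.4}
$$

The exponents of $\psi w_p$ have absolute value at most $24\ell p<Q_i$. Also, $\phi_{i+1}-1$ has no constant term. Hence $\phi_i$ is a polynomial of the required degree, with constant term one.

The bracket in (S.4) is a convex combination of $1$ and $\phi_{i+1}(z^{Q_i})$, and $|\psi|\le e^h$. This proves the first bound in (S.3). For the second, let $z\notin\Omega_i$ and consider two cases.

- If $|\theta|\le1/p$, then $z^{Q_i}\notin\Omega_{i+1}$. The bracket has modulus at most $\tau+e^{-h}$, so $|\phi_i|\le G^{-1/2}(1+\tau e^h)$.
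- If $|\theta|>1/p$, then $W\le1+\tau e^{2h}$. When $z^{Q_i}\notin\Omega_{i+1}$, the bracket has modulus at most one. Otherwise $|\theta|\ge11/p$, and the bracket has modulus at most $1+\tau e^{kb}$.

In both cases,

$$
\log|\phi_i|\le-\frac h{70p}+2\tau e^{(k+2)b}\le-\frac h{70p}+2e^{-2b}.
$$

Since $1/p\ge125b/Q_i$, we have $h/(70p)\ge3h_i/2$. Moreover, $2e^{-2b}\le1/(2P^2)\le h_i/2$. This proves (S.3), and we take $\phi=\phi_1$.

*Step 3: Ranks.* Put $\alpha_i=1-\phi_i$. Equation (S.4) reads

$$
\alpha_i(z)=1-\psi(z)+\psi(z)w_p(z)\alpha_{i+1}(z^{Q_i}).
$$

The same identity holds in inactive directions with $\psi=w_p=1$. Iterating it up to level $i$ gives

$$
\alpha_1(z)=a(z)+u(z)\alpha_{i+1}(z^{P_i}),
$$

where the exponents of $a$ lie in $[1,P_i-1]$ and those of $u$ lie in $(-P_i,P_i)$. Write $u(z)/z=u^+(z)+z^{-P_i}u^-(z)$, with polynomials $u^\pm$ of degree less than $P_i$. With $\zeta=z^{P_i}$,

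$$
\frac{\alpha_1(z)}z=\frac{a(z)}z+u^+(z)\alpha_{i+1}(\zeta)+u^-(z)\frac{\alpha_{i+1}(\zeta)}\zeta .
$$

Thus the unfolding that separates directions $1,\dots,i$ from the others has rank at most three. The first and last multilinear ranks are therefore at most three. An intermediate multilinear rank is at most the product of the two adjacent unfolding ranks, hence at most nine. For $k=1$ the array is a vector. This proves (b). $\square$

### S3. Proof of Theorem 2

Let $\mathbf E=(\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_T)$ and $\Lambda(\Delta)=\log\{T(1+\|\Delta\|_{\rm F})\}$. Note that

$$
T\{L(\mathcal A+\Delta)-L(\mathcal A)\}=\|\Delta\mathbf X\|_{\rm F}^2-2\langle\mathbf E,\Delta\mathbf X\rangle. \tag{S.5}
$$

**Lemma 2.** *Under Assumption 1, there is $C_1=C_1(\kappa)$ such that, with probability at least $1-C/T$, every $\Delta\in\Theta(2\mathbf r)$ satisfies*

$$
2\langle\mathbf E,\Delta\mathbf X\rangle\le\tfrac12\|\Delta\mathbf X\|_{\rm F}^2+C_1d\Lambda(\Delta), \tag{S.6}
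$$

$$
T\Psi(\Delta)\le C_1\{\|\Delta\mathbf X\|_{\rm F}^2+d\Lambda(\Delta)\}. \tag{S.7}
$$

*Proof.* Fix $\Delta$. The innovation $\boldsymbol\varepsilon_n$ is independent of the past, and $\boldsymbol\Sigma\preceq\kappa\mathbf I$. Successive conditioning gives

$$
\mathbb E\exp\Big[\frac1{4\kappa}\big\{2\langle\mathbf E,\Delta\mathbf X\rangle-\tfrac12\|\Delta\mathbf X\|_{\rm F}^2\big\}\Big]\le1.
$$

Next, let $\boldsymbol\Gamma$ be the covariance matrix of $\mathrm{vec}(\Delta\mathbf X)$. Then $\mathbf I+\boldsymbol\Gamma$ is the covariance matrix of $T$ consecutive values of a stationary process. Its spectral density $\mathbf f$ satisfies $\mathbf f\succeq\mathbf I+\kappa^{-3}\Delta(z)\Delta(z)^*$.

The determinant of $\mathbf I+\boldsymbol\Gamma$ is the product of the determinants of $T$ prediction-error covariances based on finite pasts. Each is at least the corresponding determinant for the infinite past, which equals $\exp\int\log\det\mathbf f\,dm$ (Wiener and Masani, 1957). We use $\det(\mathbf I+\mathbf M)\ge1+\mathrm{tr}\,\mathbf M$ for $\mathbf M\succeq0$, and $\log(1+\kappa^{-3}x)\ge\kappa^{-3}\log(1+x)$. These give

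$$
\mathbb E\exp\big(-\tfrac12\|\Delta\mathbf X\|_{\rm F}^2\big)=\det(\mathbf I+\boldsymbol\Gamma)^{-1/2}\le\exp\Big\{-\frac{T\Psi(\Delta)}{2\kappa^3}\Big\}.
$$

For $R=1,2,4,\dots$, take a net of $\{\Delta\in\Theta(2\mathbf r):\|\Delta\|_{\rm F}\le R\}$ with precision $1/(RT^6)$. Cover the Tucker core in Frobenius norm and each orthonormal factor in operator norm, as in Rauhut et al. (2017). The net can then be chosen with at most $\{C(k+3)R^2T^6\}^d\le(RT)^{Cd}$ points. Markov's inequality and a union bound give both inequalities on all the nets, with $\log(RT)$ in place of $\Lambda$, except with probability $C/T$.

Except with a further probability $C/T$, both $\|\mathbf X\|_{\rm F}$ and $\|\mathbf E\|_{\rm F}$ are at most $T^3$. The map $\Psi$ is 1-Lipschitz in Frobenius norm, because $x\mapsto\log(1+x^2)$ is 1-Lipschitz. Passing to the nearest net point therefore changes each of $\|\Delta\mathbf X\|_{\rm F}^2$, $\langle\mathbf E,\Delta\mathbf X\rangle$ and $T\Psi(\Delta)$ by at most two. Choosing the smallest admissible $R$ completes the proof. $\square$

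*Proof of Theorem 2.* Let $0\ne\Delta\in\Theta(2\mathbf r)$. Some entry of $\Delta(z)/z$ has coefficient norm at least $\|\Delta\|_{\rm F}/N$, and its fold rank is at most $2r$. Theorem 1 gives an absolute constant $C_2\ge1$ such that

$$
\Psi(\Delta)\ge\frac{K_1\cdots K_k}{P}\big(\log\|\Delta\|_{\rm F}-C_2D\big). \tag{S.8}
$$

This inequality is deterministic. It holds for any integers $1\le K_i\le\max\{1,Q_i/(8r)\}$, with $D$ defined from them as in Theorem 2.

Work on the event of Lemma 2, and suppose that $\|\Delta\|_{\rm F}\ge e^{2C_2D}$. Then $\Lambda(\Delta)\le2\log\|\Delta\|_{\rm F}$, so (S.8) yields $T\Psi(\Delta)\ge C_0d\Lambda(\Delta)/4$. For sufficiently large $C_0$, inequality (S.7) implies

$$
\|\Delta\mathbf X\|_{\rm F}^2\ge\max\{1,4C_1d\Lambda(\Delta)\}.
$$

Taking $\|\Delta\|_{\rm F}=e^{2C_2D}$ and using homogeneity proves $\lambda_{\rm RE}\ge e^{-CD}$.

By (S.5) and (S.6), every such large $\Delta$ also satisfies $L(\mathcal A+\Delta)>L(\mathcal A)$. Since $\Theta(\mathbf r)$ is closed, a minimizer exists, and $\|\widehat\Delta\|_{\rm F}<e^{2C_2D}$. Applying (S.5) and (S.6) to $\widehat\Delta$ gives

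$$
TR_{\rm fit}+\tfrac12TR_{\rm in}\le C_1d\Lambda(\widehat\Delta)\le CdD. \tag{S.9}
$$

Finally, (S.7) bounds $R_{\rm sp}$. $\square$

### S4. Proof of Theorem 3

Put $\delta=N/T$. The assumptions give $d\le CN$. The function $V(b)$ is the minimum of $1$ and the quantities $\prod_{i\in I}(b/Q_i)$ over nonempty sets $I$. Hence $V(B)=\delta$. For $\lambda\ge1$, we also have

$$
V(\lambda B)\ge\min(1,\lambda\delta),\qquad \lambda^{-k}\delta\le V(B/\lambda)\le\delta/\lambda. \tag{S.10}
$$

For $b>0$, define $K_i(b)=\max\{1,\lfloor\min(b,Q_i)/(8r)\rfloor\}$. These integers satisfy

$$
\frac{\prod_iK_i(b)}P\ge(16r)^{-k}V(b),\qquad D\le C(b+\log T). \tag{S.11}
$$

*Part (a).* Take $b=\lambda B$ with a large constant $\lambda$. By (S.10), (S.11) and $T\ge CN$, Theorem 2 applies with $D\le C(B+\log T)$. This proves (a). It also bounds $\log\|\widehat\Delta\|_{\rm F}$ and $\log(1/\lambda_{\rm RE})$ above by $C(B+\log T)$.

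For the remaining parts, note that $N\ge B\ge C\log T$ and $T\rho\ge N$. In particular, we may assume that $r\le N/2$.

**Lemma 3.** *Under the conditions of Theorem 3(b), with probability at least $1-C/N$, we have $R_{\rm fit}\ge c\rho$ and $\lambda_{\rm RE}\le e^{-cB}$.*

*Proof. Step 1: A portfolio with a spectral gap.* Apply Proposition 1 with $b=B/\lambda$ and $\lambda=2400(k+5)$. Then $200\ell\le B/12$. By (S.10),

$$
V(200\ell)\le\delta/12,\qquad bV(b)\ge\lambda^{-k-1}\delta B.
$$

Let $M\le3T$ be the smallest multiple of $P$ that is at least $T+P$. Let $J$ be the set of $M$th roots of unity in $\Omega$. These roots form $M/P$ fibres of $z\mapsto z^P$, so $|J|\le M\delta/12\le N/4$.

Let $\boldsymbol\Pi$ be the real orthogonal projection of $\mathbb R^M$ onto the Fourier frequencies outside $J$. Let $\mathbf E_*$ be the $M\times N$ matrix with rows $\boldsymbol\varepsilon_n^\top$, for $1-P\le n\le M-P$. Choose a unit vector $\mathbf v$ that is orthogonal to the columns of all the $\mathbf A_j$ and satisfies

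$$
(\mathbf I-\boldsymbol\Pi)\mathbf E_*\mathbf v=\mathbf0.
$$

There are at most $r+|J|<N$ linear constraints, so this is possible. We choose $\mathbf v$ as a measurable function of $(\mathbf I-\boldsymbol\Pi)\mathbf E_*$.

By construction, $\mathbf v^\top\mathbf y_n=\mathbf v^\top\boldsymbol\varepsilon_n$ for all $n$. The matrices $\boldsymbol\Pi\mathbf E_*$ and $(\mathbf I-\boldsymbol\Pi)\mathbf E_*$ are independent. Conditionally on $\mathbf v$, the vector $\mathbf e=\mathbf E_*\mathbf v$ therefore has the law of $\sigma_v\boldsymbol\Pi\boldsymbol\xi$. Here $\boldsymbol\xi$ is standard Gaussian and $\sigma_v^2=\mathbf v^\top\boldsymbol\Sigma\mathbf v\ge\kappa^{-1}$.

*Step 2: The restricted eigenvalue.* Take $\Delta(z)=z\omega(z)\mathbf v\mathbf v^\top$. All its ranks are one, and $\|\Delta\|_{\rm F}^2\ge1/P$. At times $1,\dots,T$, linear and circular convolution with $\mathbf e$ agree. Proposition 1(a) thus gives $\|\Delta\mathbf X\|_{\rm F}^2\le9^{-\ell}\|\mathbf E_*\|_{\rm F}^2$. Except with probability $C/T$, we have $\|\mathbf E_*\|_{\rm F}^2\le T^3$. Hence $\lambda_{\rm RE}\le9^{-\ell}T^3\le e^{-cB}$.

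*Step 3: The spurious fit.* Let $\alpha=1-\phi$. Put $\mathcal A^\circ=\mathcal A$ under Assumption 2(i), and $\mathcal A^\circ=0$ under Assumption 2(ii). The tensor $\mathcal B$ defined by

$$
\mathcal B(z)=\mathcal A^\circ(z)+\tfrac12\alpha(z)\mathbf v\mathbf v^\top
$$

belongs to $\Theta(\mathbf r)$. Let $\mathbf C$ be the $M\times M$ circulant matrix of the filter $\alpha$, and let $\mathbf S$ select times $1,\dots,T$. Then

$$
U:=T\{L(\mathcal A^\circ)-L(\mathcal B)\}=\langle\mathbf S\mathbf e,\mathbf S\mathbf C\mathbf e\rangle-\tfrac14\|\mathbf S\mathbf C\mathbf e\|_2^2.
$$

With sums over the $M$th roots of unity outside $J$, set

$$
g=\frac1M\sum\{1-|\phi(z)|^2\},\qquad a^2=\frac1M\sum|\alpha(z)|^2.
$$

Proposition 1(b) gives $g\ge\frac{11}{12}\{1-e^{-2bV(b)}\}\ge c\rho$. It also gives $|\alpha|\le2$ at these roots.

A circulant matrix has a constant diagonal. Therefore

$$
\mathbb E(U\mid\mathbf v)=\sigma_v^2T(g/2+a^2/4).
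$$

As a quadratic form in $\boldsymbol\xi$, the variable $U/\sigma_v^2$ has matrix $(\mathbf S\boldsymbol\Pi-\frac14\mathbf S\mathbf C\boldsymbol\Pi)^\top\mathbf S\mathbf C\boldsymbol\Pi$. The Frobenius norm of this matrix is at most $\frac32a\sqrt T$. Thus $\mathrm{var}(U\mid\mathbf v)\le5\sigma_v^4Ta^2$. Since $(g/2+a^2/4)^2\ge ga^2/2$, Chebyshev's inequality gives $U\ge Tg/(4\kappa)$ except with probability $40/(Tg)\le C/N$. This settles case (i).

In case (ii), it remains to bound

$$
T\{L(0)-L(\mathcal A)\}=\|\mathcal A\mathbf X\|_{\rm F}^2+2\langle\mathbf E,\mathcal A\mathbf X\rangle.
$$

The first term has mean at most $\kappa^3c_0T\rho$. Its variance is at most $CT\rho$, because the covariance matrix of $\mathrm{vec}(\mathcal A\mathbf X)$ has operator norm at most $\kappa^3(1+\kappa)^2$. The second term is a centered martingale sum with variance at most $CT\rho$. For small $c_0$, the total is at most $Tg/(8\kappa)$ except with probability $C/N$. Hence $L(\mathcal A)-L(\mathcal B)\ge g/(8\kappa)\ge c\rho$. $\square$

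*Part (b).* Intersect the preceding events with $\{\|\mathbf E\|_{\rm op}^2\le9\kappa T\}$, which has probability at least $1-e^{-T/2}$. The statement about $\lambda_{\rm RE}$ has already been proved.

The matrix $\widehat\Delta\mathbf X$ has rank at most $2r$. By (S.5),

$$
R_{\rm fit}+R_{\rm in}=\frac2T\langle\mathbf E,\widehat\Delta\mathbf X\rangle\le C\sqrt{R_{\rm in}}. \tag{S.12}
$$

Both errors are therefore bounded by a constant, and part (a) bounds them by $C\rho$. Lemma 3 gives $R_{\rm fit}\ge c\rho$. If $\rho=1$, then (S.12) also gives $R_{\rm in}\ge c$.

If $\rho=\delta B$, apply (S.6) to $t\widehat\Delta$ with $t\ge1$. We have $2\langle\mathbf E,\widehat\Delta\mathbf X\rangle\ge cT\rho$ and $\Lambda(t\widehat\Delta)\le CB+\log t$. Consequently,

$$
ct\rho\le\tfrac12t^2R_{\rm in}+C\rho(1+\log t).
$$

A sufficiently large constant $t$ yields $R_{\rm in}\ge c\rho$.

*Part (c).* Here $\rho=\delta B$, and the upper bounds were obtained in part (a). By the first inequality in (S.9) and Lemma 3,

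$$
\Lambda(\widehat\Delta)\ge cT\rho/d\ge cB.
$$

Since $B\ge C\log T$, it follows that $\log\|\widehat\Delta\|_{\rm F}\ge cB$.

Finally, apply (S.8) with $K_i=K_i(B/\lambda)$. By (S.11), a large constant $\lambda$ and the condition $B\ge C\log T$ ensure that $C_2D\le\frac12\log\|\widehat\Delta\|_{\rm F}$. By (S.10) and (S.11), $\prod_iK_i/P\ge c\delta$. Hence $R_{\rm sp}\ge c\delta B$. $\square$

### S5. Proofs of the corollaries

*Corollary 1.* For equal lengths,

$$
\frac{NB}T=\Big(\frac{NP^{1/(k+1)}}T\Big)^{1+1/k}.
$$

If this tends to zero, then so does $N\log T/T$, because $P\ge N^\epsilon$. Theorem 3(a) then applies. Otherwise, $T\le C'NP^{1/(k+1)}$ along a subsequence, for some constant $C'$. Along it, $\rho\ge c$ and $B\ge cP^{1/(k+1)}\ge C\log T$ eventually. Theorem 3(b) shows that $R_{\rm in}$ does not tend to zero in probability. $\square$

*Corollary 2.* We have $(16r)^k\le P^{\epsilon^2/2}\le N^{\epsilon/2}$, and so $d\le CN$. Take $K_i=\lfloor Q/(8r)\rfloor\ge Q/(16r)$. For large $N$,

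$$
\frac{\prod_iK_i}P\ge N^{-\epsilon/2}\ge\frac{C_0d}T.
$$

Theorem 2 applies with $D\le Ck\log T\le C\log^2T$. $\square$

*Corollary 3.* Let $K=1+\kappa\ge2$, so that $\|\mathcal A(z)\|_{\rm op}\le K$ on $\mathbb T$.

At a retained frequency, the squared error is $\|\widehat\Delta(z)\|_{\rm F}^2\le18rK^2$. By concavity, it is at most $18rK^2\log\{1+\|\widehat\Delta(z)\|_{\rm F}^2\}$.

At a discarded frequency, the squared error is $\|\mathcal A(z)\|_{\rm F}^2\le rK^2$, while $\|\widehat\Delta(z)\|_{\rm F}\ge2$. The same bound therefore holds. Integration and Bessel's inequality complete the proof. $\square$

## References

Audrino, F. and S. D. Knaus (2016). Lassoing the HAR model: A model selection perspective on realized volatility dynamics. *Econometric Reviews 35*, 1485–1521.

Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics 43*, 1535–1567.

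Corsi, F. (2009). A simple approximate long-memory model of realized volatility. *Journal of Financial Econometrics 7*, 174–196.

Cubadda, G., B. Guardabascio, and A. Hecq (2017). A vector heterogeneous autoregressive index model for realized volatility measures. *International Journal of Forecasting 33*, 337–344.

Donoho, D. L. and P. B. Stark (1989). Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics 49*, 906–931.

Erdélyi, T. (1992). Remez-type inequalities on the size of generalized polynomials. *Journal of the London Mathematical Society 45*, 255–264.

Khoromskij, B. N. (2011). $O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling. *Constructive Approximation 34*, 257–280.

Li, W. and W. Liao (2021). Stable super-resolution limit and smallest singular value of restricted Fourier matrices. *Applied and Computational Harmonic Analysis 51*, 118–156.

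Nazarov, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Mathematical Journal 5*, 663–717.

Rauhut, H., R. Schneider, and Ž. Stojanac (2017). Low rank tensor recovery via iterative hard thresholding. *Linear Algebra and its Applications 523*, 220–262.

Rosenblatt, M. (1957). Some purely deterministic processes. *Journal of Mathematics and Mechanics 6*, 801–810.

Tikhonov, S. and P. Yuditskii (2020). Sharp Remez inequality. *Constructive Approximation 52*, 233–246.

Wang, D., Y. Zheng, H. Lian, and G. Li (2022). High-dimensional vector autoregressive time series modeling via tensor decomposition. *Journal of the American Statistical Association 117*, 1338–1356.

Wiener, N. and P. Masani (1957). The prediction theory of multivariate stochastic processes, I. *Acta Mathematica 98*, 111–150.

Yuan, H., K. Lu, G. Li, A. T. K. Wan, and Y. Zhou (in press). Heterogeneous autoregressive modeling with flexible cascade structures. *Statistica Sinica*. DOI: 10.5705/ss.202024.0308.

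Yuan, H., K. Lu, L. Li, and G. Li (2026). High-dimensional autoregressive time series modeling for realized volatility matrices. arXiv:2612.43554.

Yüksel, O. K., M. Even, and N. Flammarion (2025). Long-context linear system identification. In *International Conference on Learning Representations*. arXiv:2410.05690.
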